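# Slow Convergence of Semi-smooth Newton Methods for Minimal Effort Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ito and Kunisch proved that a semi-smooth Newton method for regularized minimal effort problems converges locally superlinearly if the system is linear and controllable on the inactive set. We give lower bounds that limit this result in two directions.

First, it is not uniform in the regularization parameter $\varepsilon$. For their flexible spacecraft, with a horizon of two vibration periods, the controllability condition holds for small $\varepsilon$. Yet there are open sets of starting points from which $c\,\varepsilon^{-3/4}$ steps do not halve the error. This holds for full steps, for damping factors bounded away from zero, and for damping that does not increase the residual. With enough states and inputs the exponent becomes arbitrarily large.

Second, without the controllability condition even linear convergence can fail. Every controllable single-input system of order three with real nonzero eigenvalues has an initial state for which the optimality system is uniquely solvable, while the Newton iterates from an open set of starting points converge with an error of exact order $k^{-4}$. For suitable multi-input systems of odd order $n\ge9$ the exact order is $k^{-4/(n-7)}$.

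## 1 Introduction

This paper concerns the speed of Newton's method for the problem

$$
(P_\varepsilon)\qquad\begin{cases}\min & \frac12\sum_{j=1}^m\gamma_j^2+\frac\varepsilon2\sum_{j=1}^m\gamma_j\int_0^Tu_j^2\,dt\\ \text{subject to} & \frac{d}{dt}x=Ax+\sum_{j=1}^m\gamma_jB_ju_j\ \text{ on }(0,T),\\ & x(0)=x_0,\quad x(T)=0,\quad |u_j(t)|\le1,\quad\gamma_j\ge0,\end{cases}
$$

where $A\in\mathbb R^{n\times n}$ and $B_j\in\mathbb R^n$. For $\varepsilon=0$ it asks for the smallest control bounds with which $x_0$ can be steered to the origin, a question going back to [N].

The regularization is due to Ito and Kunisch [IK]. They solve the optimality system by a semi-smooth Newton method. For fixed $\varepsilon\in(0,2/T)$ they prove local superlinear convergence, assuming that the system is controllable on the set where the control bounds are inactive. It is natural to ask whether the convergence is uniform in $\varepsilon$, and whether at least linear convergence remains without this assumption. Both answers are negative.

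* For the spacecraft used as test problem in [IK], at resonant horizons, halving the error can take $c\,\varepsilon^{-3/4}$ steps, although the controllability condition holds. The starting point may be the exact solution for an initial state within $O(\varepsilon^{5/4})$ of $x_0$. The same happens, for some $x_0$, for every controllable single-input system of order $n\ge4$ with real spectrum. For odd $n\ge5$ there are systems with $n-1$ inputs that require $c\,\varepsilon^{-(n-2)/4}$ steps. See Theorem 4.1 and Section 6.
* If the controllability condition fails, the iterates can converge sublinearly, at an arbitrarily slow algebraic rate. This occurs even though the optimality system has only one solution and every Newton system is nonsingular. See Theorems 5.1 and 5.2.

All these results cover the step size rule of [IK]. Those of the first group also cover backtracking on the residual and, with denominator 5 in place of 4, backtracking on the dual functional. They concern continuous time, special initial states and suitable open sets of starting points. No claim is made about the $L^2$ initialization in [IK] or about methods that modify the Newton matrix.

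There is one mechanism behind both groups. A local minimum of the switching function that lies slightly below $\varepsilon$ creates a short inactive arc, and a Newton step moves this arc by about its own length. We show that the iteration keeps the arc short without removing it.

Let us comment on related work. At singular roots, linear convergence of Newton's method is known under nondegeneracy conditions, see [R, G], and [FIJ] for strongly semi-smooth derivatives. Irregular singularities are studied in [GO]. Slow Newton sequences for specially constructed nonconvex functions are given in [CGT], and a convex function with a nonconvergent Newton flow in [BP]. That curved valleys force short steps is an old idea, see for instance [J], and our mechanism is of this kind. For semi-smooth methods, [PH] studies the growth of iteration counts under mesh refinement, and [DFL] treats polyhedral projections with nonunique multipliers. Globalization through the dual functional is analyzed in [HV, W] for strongly convex control problems without terminal constraints. We know of no earlier proof of either of the above phenomena for $(P_\varepsilon)$.

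Section 2 describes the iteration. Section 3 analyzes a single step in the presence of a short inactive arc, with the proof of the main lemma postponed to the Appendix. The dependence on $\varepsilon$ is treated in Section 4 and sublinear convergence in Section 5. Section 6 contains the spacecraft and further examples.

## 2 The Newton iteration and basics

Throughout, $(A,B_1)$ is controllable, and integrals without limits extend over $(0,T)$. The letters $c,C$ denote positive constants, and $X\asymp Y$ means $cY\le X\le CY$. Set

$$L_j(t)=e^{A(T-t)}B_j,\qquad b=e^{AT}x_0.$$

By controllability, we may identify $h\in\mathbb R^n$ with the function $h(t)=L_1(t)\cdot h$. For $\delta=(h,\xi)\in\mathbb R^n\times\mathbb R^m$ we also write $\delta(t)=h(t)$.

Let $\mu$ be the terminal value of the adjoint state. Define

$$\sigma_j=L_j\cdot\mu,\qquad \sigma=\sigma_1,\qquad \varphi_j=\operatorname{sgn}_\varepsilon(\sigma_j),\qquad I_j=\{t:|\sigma_j(t)|<\varepsilon\},$$

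where $\operatorname{sgn}_\varepsilon(s)=\max(-1,\min(1,s/\varepsilon))$. With the controls $u_j=-\varphi_j$, the optimality system reduces to an equation for $z=(\mu,\gamma)$:

$$
F(z)=\begin{pmatrix}F_1\\F_2\end{pmatrix}=\begin{pmatrix}\sum_j\gamma_j\int L_j\varphi_j\,dt-b\\ \big(\gamma_j-\int N_\kappa(\sigma_j)\,dt\big)_{j=1}^m\end{pmatrix}=0, \tag{2.1}
$$

$$N_\kappa(s)=s\operatorname{sgn}_\varepsilon(s)-\tfrac{\kappa\varepsilon}2\operatorname{sgn}_\varepsilon(s)^2 .$$

Here $F_1=-x(T)$ is the terminal error. The system stated in [IK] is the case $\kappa=0$. Including the derivative of the regularization term with respect to $\gamma_j$ gives $\kappa=1$, which is the exact optimality system of $(P_\varepsilon)$. We treat both values.

The Newton derivative $F'$ of [IK] uses the characteristic functions $\chi_j$ of the sets $I_j$. It is the classical derivative whenever no $\sigma_j$ is identically $\pm\varepsilon$. We consider

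$$z^{k+1}=z^k-\alpha_kF'(z^k)^{-1}F(z^k),\qquad 0<\alpha_k\le1. \tag{2.2}$$

This is the continuous-time form of the algorithm in [IK, Section 6]. For $\alpha_k=1$ it also gives the components $(p(T),\gamma)$ of the iteration [IK, (5.3)], provided that the initial $p$ solves the adjoint equation, because that system is affine in the state and the rescaled control.

We distinguish three classes of step sizes:

* **(S1)** $\alpha_k\ge\underline\alpha$ for all $k$, where $\underline\alpha\in(0,1]$ is fixed;
* **(S2)** $|F(z^k)|\le|F(z^0)|$ for all $k$;
* **(S3)** $\kappa=1$ and $\Phi(\mu^k)\le\Phi(\mu^0)$ for all $k$, where $\Phi(\mu)=\frac12\sum_j\big(\int N_1(\sigma_j)\big)^2-b\cdot\mu$ is the dual functional.

The choice $\alpha_k\in\{\frac14,1\}$ in [IK] belongs to (S1).

The controllability condition of [IK] requires that $\sum_j\int_{I_j}L_jL_j^T\,dt$ be positive definite. It holds if $I_1\neq\emptyset$.

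**Proposition 2.1.** *The map $F$ has a zero. If $z=(\mu,\gamma)$ and $(\mu+h,\tilde\gamma)$ are distinct zeros, then $h\ne0$,*

$$\int L_j\cdot h\,dt=0\ \text{ for all }j,\qquad |\sigma+\lambda h|\ge\varepsilon\ \text{ on }[0,T]\text{ for all }\lambda\in[0,1].$$

*A zero with $I_1\ne\emptyset$ is therefore unique, and (2.2) with $\alpha_k=1$ converges to it locally superlinearly.*

*Proof.* Eliminate $\gamma_j=\int N_\kappa(\sigma_j)$ and write (2.1) as $\Psi(\mu)=b$. For large $|\mu|$ we have $\mu\cdot\Psi(\mu)\ge c|\mu|^2$. Hence $\Psi$ is onto by Brouwer's theorem.

Put $h_j=L_j\cdot h$, $X_j=\int\varphi_jh_j$ and $\tilde X_j=(1-\kappa)\int\chi_j\varphi_jh_j$. Since $N_0(\sigma_j)\ge\varepsilon\varphi_j^2$, the Cauchy–Schwarz inequality gives $\tilde X_j^2\le\frac{\gamma_j}\varepsilon\int\chi_jh_j^2$. Thus

$$
\begin{aligned}
h\cdot\Psi'h&=\sum_j\Big[\frac{\gamma_j}\varepsilon\int\chi_jh_j^2+X_j(X_j+\tilde X_j)\Big]\\
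&\ge\sum_j\Big[\frac{3\gamma_j}{4\varepsilon}\int\chi_jh_j^2+\big(X_j+\tfrac12\tilde X_j\big)^2\Big].
\end{aligned}\tag{2.3}
$$

On the segment between two zeros, the last sum vanishes almost everywhere. For each $j$ with $h_j\not\equiv0$, analyticity then gives $I_j=\emptyset$ and $X_j=\pm\int h_j=0$ at almost every point of the segment. This applies to $j=1$, and the second claim follows by continuity.

Inequality (2.3) holds for arbitrary weights $0\le\chi_j\le1$. At a zero with $I_1\neq\emptyset$, every limit of Newton matrices has such weights, with $\chi_1=1$ on $I_1$. Its Schur complement $\Psi'$ is invertible by (2.3). So the inverses are locally bounded, and superlinear convergence follows from Newton differentiability as in [IK, Theorem 5.2]. □

The multi-input examples rest on the following construction.

**Lemma 2.1.** *Let $A$ be a nilpotent Jordan block, so that $\mathbb R^n$ is identified with the polynomials of degree less than $n$. Let $\bar\mu$ have degree $n-1$, and let $K$ be a two-dimensional space of polynomials of degree at most $n-2$. Then there are $B_2,\dots,B_{n-1}$ such that $L_j\cdot\bar\mu>0$ on $[0,T]$ for $j\ge2$, and*

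$$K=\Big\{h:\int L_j\cdot h\,dt=0,\ j=2,\dots,n-1\Big\}.$$

*Proof.* The matrix $\int e^{At}dt$ is invertible. Hence the vectors $B$ with $\int e^{At}B\,dt\perp K$ form a space of dimension $n-2$. For $B_*=\pm A^{n-1}B_1$, the function $e^{At}B_*\cdot h$ is the constant $h^{(n-1)}$, up to sign. It vanishes for $h\in K$, and for one choice of sign it is positive for $h=\bar\mu$. Choose a basis of the above space close to $B_*$. □

## 3 A Newton step near a short inactive arc

We work in a small ball $U$ around a point $\bar z=(\bar\mu,\bar\gamma)$ with $\bar\gamma_1>0$. Its switching function $\bar\sigma$ is assumed to satisfy $\bar\sigma'(t_0)=0<\bar\sigma''(t_0)$ at some $t_0\in(0,T)$. In Section 4 we have $\bar\sigma(t_0)=0$ and $\varepsilon$ is small; all constants are then independent of $\varepsilon$. In Section 5, $\varepsilon$ is fixed and $\bar\sigma(t_0)=\varepsilon$.

In both cases we meet a matrix of the form

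$$J(h,\xi)=\Big(Hh+\sum_j\xi_jb_j,\ (\xi_j-b_j\cdot h)_{j=1}^m\Big),\qquad H=H^T\ge0. \tag{3.1}$$

Its quadratic form is $h\cdot Hh+|\xi|^2$. Hence $J$ and $J^T$ have the same kernel

$$K=\{(h,0):Hh=0,\ b_j\cdot h=0\text{ for all }j\}.$$

Let $P$ be the orthogonal projection onto $K$ and $Q=I-P$. Then $J=QJQ$, and $J$ is invertible on $K^\perp$. We assume that

$$\dim K=2,\quad\text{and no nonzero }h\in K\text{ satisfies }h(t_0)=h'(t_0)=0. \tag{3.2}$$

Fix a short closed interval $\Omega$ around $t_0$. For $z\in U$ the function $\sigma$ has a unique minimizer $t_\mu$ in $\Omega$. The *depth* $d(z)=\varepsilon-\sigma(t_\mu)$ is analytic, and

$$d'\delta=-\delta(t_\mu),\qquad d''(\delta,\delta)=\delta'(t_\mu)^2/\sigma''(t_\mu).$$

Let $\nu=P\nabla d/|P\nabla d|$, and let $\tau\in K$ be a unit vector orthogonal to $\nu$ that depends continuously on $z$. By (3.2) these vectors are well defined, $d'\tau=0$, and $d''(\tau,\tau)\ge c$. Write $\bar\tau$ for $\tau$ at $\bar z$, and set $\theta(z)=\bar\tau\cdot(z-\bar z)$. The map

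$$\delta\mapsto(\bar\tau\cdot\delta,\ d'(\bar z)\delta,\ J\delta)\in\mathbb R^2\times K^\perp \tag{3.3}$$

is bijective and takes $\bar\tau$ to $(1,0,0)$.

We split $F=G+W$. The map $G$ is obtained from (2.1) by replacing, on $\Omega$ only, $\varphi_1$ by $1$ and $N_\kappa(\sigma)$ by $\sigma-\kappa\varepsilon/2$. With $w=1-\varphi_1$ and the first unit vector $\mathbf e_1\in\mathbb R^m$,

$$W=\int_\Omega wY\,dt,\qquad Y=\Big(-\gamma_1L_1,\ \big(\sigma-\kappa\varepsilon(1-\tfrac w2)\big)\mathbf e_1\Big).$$

Since $w\geq0$, $PL_1(t_0)\neq0$ and $\Omega$ is short,

$$|W|\asymp|PW|\asymp\int_\Omega w\,dt\ \ge\ \frac c\varepsilon\min(d_+,\varepsilon)^{3/2}. \tag{3.4}$$

Now let $0<d<\varepsilon$. Then $w=(\varepsilon-\sigma)_+/\varepsilon$ on $\Omega$, and on the support of $w$ the second block of $Y$ equals $(\sigma-\frac\kappa2(\sigma+\varepsilon))\mathbf e_1$. Use the analytic substitution $\sigma(t)=\varepsilon-d+\xi^2$, followed by $\xi=\sqrt d\,r$. This gives

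$$W=gV,\qquad g=\frac{d^{3/2}}\varepsilon,\qquad V=\int_{-1}^1(1-r^2)\,\big(Y\,\partial_\xi t\big)\big|_{\xi=\sqrt d\,r}\,dr .$$

Odd powers of $\sqrt d$ cancel, so $V$ is analytic in $(z,\varepsilon)$. Since $PY(t_\mu)=\gamma_1P\nabla d$, we have $PV=v\,P\nabla d+d\,R$ with analytic $v\ge c$ and $R$. Together with $d'\tau=0$ this yields

$$\nu\cdot V\ge c,\qquad|\tau\cdot V|\le Cd,\qquad\tau\cdot V'\tau=v\,d''(\tau,\tau)+O(d)\ge c. \tag{3.5}$$

Thus $W$ has stiffness of order $g$ in the direction $\tau$. The next lemma shows that a force $\eta$ in this direction produces a step of length about $\eta/g$. Given $z$ and positive numbers $\eta_1,\eta_2$, put

$$\eta=|\tau\cdot G(z)|,\qquad\ell=\eta/g,$$

$$\mathcal B=\{s\tau+s'\nu+q:\ |s|\le\ell,\ |s'|\le d,\ q\in K^\perp,\ |q|\le\eta_2\}.$$

**Lemma 3.1.** *There are constants $C_0\ge1$ and $\rho\in(0,1)$ with the following property. Let $z\in U$ satisfy $0<d<\varepsilon$, $|PG(z)|\le\eta_1$ and $|G(z)|\le\eta_2$, and let $G$ be $C^1$ near $z+C_0\mathcal B$. Assume that*

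$$2C_0\eta_1\le\eta_2\le d\le\rho\ell,\qquad\eta_1\le\rho g, \tag{H1}$$

*and that for all $\delta\in\mathcal B$ and $z'\in z+C_0\mathcal B$*

$$|\tau\cdot G'(z)\delta|\le\rho\eta,\qquad|PG'(z)\delta|\le\rho\eta_1,\qquad|G'(z')\delta-J\delta|\le\rho\eta_2. \tag{H2}$$

*Then $F'(z)$ is invertible. The Newton direction $\delta$ and $s=\tau\cdot\delta$ satisfy*

$$|s|\asymp\ell,\qquad s\,(\tau\cdot G(z))<0,\qquad|\delta-s\tau|\le\tfrac14|s|, \tag{3.6}$$

*and for all $\alpha\in[0,1]$*

$$|G(z+\alpha\delta)|\le(1-\tfrac\alpha4)\eta_2, \tag{3.7}$$

$$(1-\tfrac34\alpha)d+c\alpha^2\ell^2\le d(z+\alpha\delta)\le(1-\tfrac12\alpha)d+C\alpha^2\ell^2. \tag{3.8}$$

The proof is given in the Appendix. The two terms in (3.8) balance each other: a small depth causes a long step, and a long step restores the depth.

**Lemma 3.2.** *For $M\ge1$ and $\underline\alpha\in(0,1]$ there are $0<D_-<1<D_+$ such that the following holds in the situation of Lemma 3.1. If $\hat\eta$ is a number with $M^{-1}\le\eta/\hat\eta\le M$ and $D=d/\sqrt{\varepsilon\hat\eta}\in[D_-,D_+]$, then for $\underline\alpha\le\alpha\le1$*

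$$2D_-\le\frac{d(z+\alpha\delta)}{\sqrt{\varepsilon\hat\eta}}\le\big(1-\tfrac14\underline\alpha\big)D_+ .$$

*Proof.* We have $\ell^2=(\eta/\hat\eta)^2\sqrt{\varepsilon\hat\eta}\,D^{-3}$. By (3.8), the quotient is at least $\frac14D+c\underline\alpha^2M^{-2}D^{-3}$. This has a positive minimum over $D>0$, which determines $D_-$. The quotient is at most $(1-\frac12\underline\alpha)D_++CM^2D_-^{-3}$, so it suffices to take $D_+$ large. □

## 4 Dependence on the regularization parameter

Let $a\ge1$ be odd. We impose the following conditions on $\bar\mu$ and the functions $\bar\sigma_j=L_j\cdot\bar\mu$. They are verified in Section 6.

**(A1)** The zeros of $\bar\sigma$ in $[0,T]$ are interior. They consist of a double zero $t_0$ with $\bar\sigma''(t_0)>0$ and simple zeros $t_1,\dots,t_p$, where $p\ge1$. For $j\ge2$ we have $\bar\sigma_j>0$ on $[0,T]$. The numbers $\bar\gamma_j=\int|\bar\sigma_j|$ are all equal.

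Define $J$ and $K$ as in Section 3, and the initial state $x_0$, by

$$b_j=\int L_j\operatorname{sgn}\bar\sigma_j\,dt,\qquad H=2\bar\gamma_1\sum_{i=1}^p\frac{L_1(t_i)L_1(t_i)^T}{|\bar\sigma'(t_i)|},\qquad e^{AT}x_0=\sum_j\bar\gamma_jb_j.$$

Thus $K$ consists of those $h$ that vanish at $t_1,\dots,t_p$ and are orthogonal to all $b_j$. Note that $x_0$ does not depend on $\varepsilon$.

**(A2)** The space $K$ satisfies (3.2).

**(A3)** Every $h\in K$ has zeros of multiplicity at least $a$ at $t_1,\dots,t_p$, and

$$\sum_{i=1}^p\frac{\bar\tau^{(a)}(t_i)}{\bar\sigma'(t_i)^a\,|\bar\sigma'(t_i)|}\ne0 .$$

**Theorem 4.1.** *(Lower bound on the number of steps) Assume (A1)–(A3), and let $\kappa\in\{0,1\}$ and $\underline\alpha\in(0,1]$. There are $c,C,\varepsilon_0>0$ such that for $0<\varepsilon<\varepsilon_0$ the following holds.*

*(a) $F$ has a unique zero $z^\varepsilon$. It satisfies the controllability condition and $\gamma^\varepsilon_j>0$ for all $j$.*

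*(b) There is a nonempty open set $Z_\varepsilon$ of starting points, with $c\le|z^0-z^\varepsilon|\le C$ and $|F(z^0)|\le C\varepsilon^{(3a+2)/4}$, for which the iterates (2.2) are well defined and satisfy*

$$|z^k-z^\varepsilon|\ge\tfrac12|z^0-z^\varepsilon|$$

*for all $k\le c\,\varepsilon^{-(a+2)/4}$ under (S1) or (S2), and for all $k\le c\,\varepsilon^{-(a+2)/5}$ under (S3). Under (S1), also $|F_1(z^k)|\ge c\,\varepsilon^{(3a+2)/4}$ for these $k$.*

*(c) If $a=1$, then $Z_\varepsilon$ contains a solution of (2.1) for an initial state $\tilde x_0$ with $|\tilde x_0-x_0|\le C\varepsilon^{5/4}$.*

We first estimate $G$. Put $\hat\eta=\varepsilon^{a+1}$, and let $\zeta(z)$ be the distance of $z$ from the plane

$$\Pi_\varepsilon=\Big(\big(1+\tfrac{\kappa\varepsilon T}{2\bar\gamma_1}\big)\bar\mu,\ \bar\gamma\Big)+K.$$

**Lemma 4.1.** *The map $G$ extends smoothly in $(z,\varepsilon)$ to a neighborhood of $(\bar z,0)$. At this point $G=0$ and $G'=J$. If $U$ and $\varepsilon$ are small, then on $U$*

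$$\zeta\le C(|QG|+\varepsilon^2),\qquad|PG|\le C(\zeta+\varepsilon)^2. \tag{4.1}$$

*Moreover there is $M\ge1$ such that, for every $R>0$, all $\varepsilon<\varepsilon(R)$ and all $z\in U$ with $\zeta\le R\varepsilon^2$,*

$$M^{-1}\hat\eta\le|\tau\cdot G|\le|PG|\le M\hat\eta,\qquad\|PG'\|+\|G'P\|\le C(R)\,\hat\eta. \tag{4.2}$$

*Proof.* For small $\lambda$, let $t_i+\Delta_i(\mu,\lambda)$ be the root of $\sigma=\lambda$ near $t_i$, $i\geq1$. Let $\varphi_1^\lambda$ be the function $\operatorname{sgn}\bar\sigma$ with its jumps moved to these roots, and let $\varphi_j^\lambda=1$ for $j\ge2$. The map

$$\Gamma(z,\lambda)=\Big(\sum_j\gamma_j\int L_j\varphi_j^\lambda-b,\ \Big(\gamma_j-\int(\sigma_j-\kappa\lambda)\varphi_j^\lambda\Big)_{j=1}^m\Big)$$

is analytic.

The means of $\operatorname{sgn}(s-\lambda)$ and $(s-\kappa\lambda)\operatorname{sgn}(s-\lambda)$ over $|\lambda|\le\varepsilon$ are $\operatorname{sgn}_\varepsilon(s)$ and $N_\kappa(s)+\kappa\varepsilon/2$, respectively. Hence

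$$G(z)=\frac12\int_{-1}^1\Gamma(z,\varepsilon r)\,dr+\frac{\kappa\varepsilon T}2\,(0;1,\dots,1). \tag{4.3}$$

This gives the smooth extension, and differentiation gives $\Gamma_z(\bar z,0)=J$.

On $\Pi_\varepsilon$ we have $\Delta_i(\mu,0)=0$, and $\Gamma(z,0)$ cancels the last term of (4.3). So $G=O(\varepsilon^2)$ there. Since $J$ is invertible on $K^\perp$, the first estimate in (4.1) follows.

For unit vectors $h\in K$, the relations $b_j\cdot h=0$ imply

$$h\cdot\Gamma=-2\gamma_1\sum_{i=1}^p\operatorname{sgn}\bar\sigma'(t_i)\int_{t_i}^{t_i+\Delta_i}h\,dt. \tag{4.4}$$

As $h(t_i)=0$ and $|\Delta_i|\le C(\zeta+\varepsilon)$ for $|\lambda|\le\varepsilon$, this proves the second estimate in (4.1).

If $\zeta\le R\varepsilon^2$, then $\Delta_i=\lambda/\sigma'(t_i)+O(\varepsilon^2)$. Averaging (4.4), and using that $a+1$ is even, we obtain

$$h\cdot G=-\frac{2\gamma_1\varepsilon^{a+1}}{(a+2)!}\sum_{i=1}^p\frac{h^{(a)}(t_i)}{\sigma'(t_i)^a|\sigma'(t_i)|}+O(\varepsilon^{a+2}).$$

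Only the remainder depends on $R$. With (A3) this proves the first part of (4.2).

Finally, the derivative of $\Delta_i$ in the direction $h$ is $-(h/\sigma')(t_i+\Delta_i)$. Therefore both $\partial_z(h\cdot\Gamma)$ and $\Gamma_zh$ are combinations, with smooth coefficients, of the terms

$$\int_{t_i}^{t_i+\Delta_i}h\,dt=O(\varepsilon^{a+1}),\qquad h(t_i+\Delta_i)=\frac{h^{(a)}(t_i)}{a!\,\sigma'(t_i)^a}\lambda^a+O(\varepsilon^{a+1}).$$

Freezing the coefficients at $\lambda=0$ costs $O(\varepsilon^{a+1})$, and $\lambda^a$ has mean zero. The second part of (4.2) follows. □

*Proof of Theorem 4.1.*

*Step 1: the solution.* Let $F(z)=0$. Since $|s|-\varepsilon\le N_\kappa(s)\le s\operatorname{sgn}_\varepsilon(s)$ and $N_\kappa\geq0$,

$$|\gamma|^2\le\mu\cdot b\le\sum_j\bar\gamma_j\int|\sigma_j|\le\bar\gamma\cdot\gamma+C\varepsilon .$$

On the other hand,

$$|\bar\gamma|^2=\bar\mu\cdot b=\gamma\cdot\bar\gamma-\sum_j\gamma_j\int(|\bar\sigma_j|-\bar\sigma_j\varphi_j).$$

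Adding the two relations gives

$$|\gamma-\bar\gamma|^2+\sum_j\gamma_j\int(|\bar\sigma_j|-\bar\sigma_j\varphi_j)\le C\varepsilon.$$

For small $\varepsilon$, all $\gamma_j$ are therefore positive. Because $\bar\sigma$ changes sign, the continuous function $\varphi_1$ cannot be identically $1$ or $-1$. Thus $I_1\neq\emptyset$, and (a) follows from Proposition 2.1. Also $z^\varepsilon$ is bounded, since $\int|\sigma|\le\gamma_1+\varepsilon T$.

Next we show that $z^\varepsilon\notin U$, if $U$ is chosen small. Otherwise $G=-W$ at $z^\varepsilon$, and (3.4) and (4.1) give $|G|\le C(\zeta+\varepsilon)^2$ and $\zeta\le C(\zeta^2+\varepsilon^2)$. Hence $\zeta\le C\varepsilon^2$, and (4.2) applies. By (3.4) we get $0<d<\varepsilon$ and $g\le C\hat\eta$. Now (3.5) gives $|\tau\cdot G|=g|\tau\cdot V|\le C\varepsilon\hat\eta$, which contradicts (4.2).

*Step 2: the starting points.* Let $\eta_1=M\hat\eta$ and $\eta_2=2C_0\eta_1$. With $D_\pm$ from Lemma 3.2, define

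$$Z_\varepsilon=\big\{z:\ |z-\bar z|<\sqrt\varepsilon,\ \ |G(z)|<\eta_2,\ \ D_-<d(z)/\sqrt{\varepsilon\hat\eta}<D_+\big\}.$$

On this set $|F|\asymp g\asymp\varepsilon^{(3a+2)/4}$.

By (3.3) and the implicit function theorem, there is a point $z=\bar z+O(\varepsilon)$ with $\theta=0$, $d=\sqrt{\varepsilon\hat\eta}$ and $QG=0$. Lemma 4.1 gives $|G(z)|\le\eta_1$, so $z\in Z_\varepsilon$.

At this point $F_2$ equals the second block of $W$, which is $O(\varepsilon g)$. For $a=1$ this is $o(\hat\eta)$. Replacing $\gamma$ by $\gamma-F_2(z)$ then gives a point $z^0\in Z_\varepsilon$ with $F_2(z^0)=0$. It solves (2.1) for $\tilde x_0=x_0+e^{-AT}F_1(z^0)$, which proves (c).

*Step 3: the iteration.* We choose first a small $r>0$ and then $\varepsilon_0$. The constants $C,C_1$ in this step do not depend on $r$. Put

$$d_k=d(z^k),\qquad\hat\ell_k=\varepsilon\hat\eta\,d_k^{-3/2},\qquad r_k=\sum_{i<k}|z^{i+1}-z^i|.$$

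Let $\bar d=C_1\sqrt{\varepsilon\hat\eta}$ under (S1) and (S2), and $\bar d=C_1(r\varepsilon\hat\eta)^{2/5}$ under (S3). In either case $\bar d=o(\varepsilon)$. Consider the statement

$$|G|\le\eta_2\text{ on the polygon }z^0,\dots,z^k,\qquad0<d_k\le\bar d,\qquad\hat\ell_k\le\hat\ell_0+Cr_k. \tag{4.5}$$

It holds for $k=0$. We assume (4.5) and $r_k\le r$, and prove (4.5) for $k+1$.

By (4.1), $\zeta(z^k)\le C\varepsilon^2$. So (4.2) holds at $z^k$, and $\ell\asymp\hat\ell_k\le Cr$. Since $\hat\eta\le\varepsilon^2$,

$$\frac{\eta_1}g=M\hat\ell_k\le Cr,\qquad d_k=\Big(\frac{\varepsilon\hat\eta}{\hat\ell_k}\Big)^{2/3}\ge\frac{\hat\eta}{(Cr)^{2/3}},\qquad\frac{d_k}\ell\le\frac{M\bar d^{5/2}}{\varepsilon\hat\eta}\le MC_1^{5/2}r .$$

This gives (H1) for small $r$.

Every $\delta\in\mathcal B$ satisfies $|\delta|\le Cr$ and $|Q\delta|\le\eta_2$. Every $z'\in z^k+C_0\mathcal B$ satisfies $\zeta(z')\le C\varepsilon^2$ and $\|G'(z')-J\|\le Cr$. Hence (4.2) yields

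$$|PG'(z')\delta|\le Cr\hat\eta,\qquad|G'(z')\delta-J\delta|\le|G'(z')P\delta|+Cr|Q\delta|\le Cr\hat\eta .$$

This gives (H2), and Lemma 3.1 applies.

The first part of (4.5) for $k+1$ follows from (3.7). By (3.6) and (3.8) we have $d_{k+1}>0$ and

$$\hat\ell_{k+1}\le(1-\tfrac34\alpha_k)^{-3/2}\hat\ell_k\le(1+7\alpha_k)\hat\ell_k\le\hat\ell_k+C|z^{k+1}-z^k|,$$

which is the third part. The same estimates give

$$|z^{k+1}-z^k|\le C\min\big(r,\sqrt{d_{k+1}}\big). \tag{4.6}$$

It remains to show $d_{k+1}\le\bar d$.

Under (S1), Lemma 3.2 keeps $d_k/\sqrt{\varepsilon\hat\eta}$ in $[D_-,D_+]$.

Under (S2), we have $|W(z^{k+1})|\le|F(z^0)|+\eta_2\le C(\varepsilon\hat\eta)^{3/4}/\varepsilon$, and (3.4) gives the bound.

Under (S3), let $\tilde\Phi$ arise from $\Phi$ by replacing $N_1(\sigma)$ with $\sigma-\varepsilon/2$ on $\Omega$. Its gradient is the first block of $G$ minus a bounded linear combination of the entries of the second block. Thus $|\nabla\tilde\Phi|\le C\hat\eta$ on the polygon, and $|\tilde\Phi(\mu^{k+1})-\tilde\Phi(\mu^0)|\le Cr\hat\eta$. Moreover $\Phi-\tilde\Phi\asymp\int_\Omega(N_1(\sigma)-\sigma+\varepsilon/2)$. The integrand decreases with $\sigma$ and equals $(\varepsilon-\sigma)_+^2/(2\varepsilon)$ for $\sigma\ge-\varepsilon$. So $\Phi(\mu^{k+1})\le\Phi(\mu^0)$ implies

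$$\min(d_{k+1},\varepsilon)^{5/2}\le C\big(d_0^{5/2}+r\varepsilon\hat\eta\big)\le Cr\varepsilon\hat\eta.$$

In all three cases the resulting constant is independent of $r$ and $C_1$. This fixes $C_1$ and completes the induction.

By (4.6), $r_k\le r$ for all $k\le r/(C\sqrt{\bar d})$. By Step 1, $|z^0-z^\varepsilon|\ge2r$ for small $r$, so the error is not halved during these steps. Under (S1) we also have $|F_1|\ge|PW|-\eta_1\ge c\,\varepsilon^{(3a+2)/4}$. □

**Remark 4.1.** Some degeneracy of $x_0$ is needed. Suppose that $m=1$, that $\bar\sigma$ has only simple interior zeros, and that $K=\{0\}$. Then (4.3) represents $F$ itself and $J$ is invertible. Newton's method therefore converges quadratically on a ball that does not depend on small $\varepsilon$.

## 5 Sublinear convergence

In this section $\varepsilon>0$, $\kappa\in\{0,1\}$ and $\underline\alpha\in(0,1]$ are arbitrary but fixed. Estimates in $k$ refer to $k\ge1$, with constants that may depend on $z^0$.

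**Theorem 5.1.** *(Sublinear convergence) Let $n=3$, $m=1$ and $T>0$. Assume that $(A,B_1)$ is controllable and that the eigenvalues of $A$ are real and nonzero. Then there is an $x_0$ for which $F$ has a unique zero $\bar z$, with $\bar\gamma>0$, and there is an open set $Z$ with $\bar z\in\overline Z$, such that the following holds. For every $z^0\in Z$ and all step sizes satisfying (S1), the matrices $F'(z^k)$ are invertible and*

$$|z^k-\bar z|\asymp k^{-4}.$$

**Theorem 5.2.** *(Arbitrarily slow algebraic rates) Let $n\ge9$ be odd and $T=2$. There is a controllable system of order $n$ with $n-1$ inputs for which the conclusion of Theorem 5.1 holds with the rate*

$$|z^k-\bar z|\asymp k^{-4/(n-7)}.$$

*The terminal errors and the controls $u_1^k=-\operatorname{sgn}_\varepsilon(L_1\cdot\mu^k)$ satisfy*

$$|F_1(z^k)|\ge c\,k^{-3-12/(n-7)},\qquad|u_1^k-\bar u_1|_{L^\infty}\ge c\,k^{-2-8/(n-7)}.$$

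Both proofs use the same setting. We choose $\bar\mu$ such that $\bar\sigma\ge\varepsilon$, with equality only at a nondegenerate interior minimum $t_0$ and at one or both endpoints, and such that $\bar\sigma_j>\varepsilon$ for $j\ge2$. Set

$$\bar\gamma_j=\int N_\kappa(\bar\sigma_j),\qquad b_j=\int L_j,\qquad H=0,\qquad e^{AT}x_0=\sum_j\bar\gamma_jb_j.$$

Then $F(\bar z)=0$ and all $I_j$ are empty. By Proposition 2.1 the zero is unique provided that

$$h\in K\ \text{ and }\ \bar\sigma+h\ge\varepsilon\text{ on }[0,T]\quad\Longrightarrow\quad h=0. \tag{5.1}$$

Near $\bar z$ we have

$$G(z)=J(z-\bar z)+E(z),\qquad E(z)=\frac1\varepsilon\int_{[0,T]\setminus\Omega}(\varepsilon-\sigma)_+Y\,dt. \tag{5.2}$$

Here $E$ is $C^1$, $E(\bar z)=0$, $E'(\bar z)=0$ and $PG=PE$. If (3.2) holds, then by (3.3) the functions $(\theta,d,QG)$ are $C^1$ coordinates near $\bar z$.

Let $\beta>4$ and $M\ge1$, and take $D_\pm$ from Lemma 3.2. Let $\eta_1(\theta)$ and $\eta_2(\theta)$ be positive multiples of powers of $\theta$ with exponents greater than one. In the above coordinates define

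$$\mathcal R=\big\{0<\theta<\theta_0,\quad D_-\le d/\sqrt{\varepsilon\theta^\beta}\le D_+,\quad|QG|\le\eta_2(\theta)\big\}.$$

Uniformly on $\mathcal R$, as $\theta\to0$,

$$z-\bar z=\theta\bar\tau+o(\theta),\qquad d\asymp\theta^{\beta/2},\qquad g\asymp\theta^{3\beta/4}. \tag{5.3}$$

**Lemma 5.1.** *Suppose that, for small $\theta_0$, every point of $\mathcal R$ satisfies $M^{-1}\theta^\beta\le\tau\cdot G\le M\theta^\beta$, $|PG|\le\eta_1$, (H1) and (H2). Then there is an open set $Z$ with $\bar z\in\overline Z$ such that, for $z^0\in Z$ and under (S1), all iterates are well defined and lie in $\mathcal R$, and*

$$|z^k-\bar z|\asymp\theta(z^k)\asymp k^{-4/(\beta-4)}.$$

*Proof.* Let $\mathcal R_0=\{z\in\mathcal R:|G|\le\eta_2\}$, and let $Z$ be its interior. It contains all points of $\mathcal R$ with $QG=0$ and $d=\sqrt{\varepsilon\theta^\beta}$.

Lemma 3.1 applies at every point of $\mathcal R_0$. By (3.6), the next value $\theta^+$ satisfies

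$$\theta-\theta^+\asymp\ell\asymp\theta^{\beta/4}=o(\theta).$$

The bounds defining $\mathcal R_0$ thus change only by factors $1+o(1)$. The margins in (3.7) and in Lemma 3.2, with $\hat\eta=\theta^\beta$, show that $\mathcal R_0$ is invariant for small $\theta_0$. Finally $(\theta^+)^{1-\beta/4}-\theta^{1-\beta/4}\asymp1$, and summation gives the rate. □

We also use a classical consequence of Rolle's theorem, see [KS].

**(Z)** A nonzero solution of a homogeneous linear differential equation of order $n$, with constant coefficients and real characteristic roots, has at most $n-1$ real zeros, counted with multiplicity. In particular, Hermite interpolation with $n$ conditions is uniquely solvable in the solution space.

*Proof of Theorem 5.1.*

*Step 1: the solution.* Let $\mathcal D$ be the monic third order differential operator that annihilates all functions $h(t)$. The constant $\mathcal D1$ is nonzero. Put $t_*=0$ if it is negative, and $t_*=T$ otherwise.

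Take $h^0\ne0$ with $h^0(t_*)=0$ and $\int h^0=0$. It has a zero $t_0\in(0,T)$. By (Z), $h^0$ spans the space of functions that vanish at $t_0$ and $t_*$. This gives the Gauss–Radau formula

$$\int h\,dt=c_0h(t_0)+c_*h(t_*)\qquad\text{for all }h\in\mathbb R^3. \tag{5.4}$$

A nonzero function with a double zero at one node has no other zero. Inserting such functions shows that $c_0,c_*>0$.

Define $\bar\sigma$ by $\bar\sigma(t_*)=\bar\sigma(t_0)=\varepsilon$ and $\bar\sigma'(t_0)=0$. The function $\phi=\bar\sigma-\varepsilon$ satisfies $\mathcal D\phi=-\varepsilon\,\mathcal D1\ne0$. By (Z) with order four, its only zeros are a simple one at $t_*$ and a double one at $t_0$. Apply the three first order factors of $\mathcal D$ to $\phi$ in turn. By Rolle's theorem and (Z), each factor removes one zero and preserves the sign to the right of all zeros. Thus $\phi$ has the sign of $-\mathcal D1$ for large $t$. By the choice of $t_*$, we get $\bar\sigma\ge\varepsilon$ on $[0,T]$.

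Here $K=\{h:\int h=0\}$. If $h\in K$ has a double zero at $t_0$, then $h(t_*)=0$ by (5.4), and so $h=0$. This is (3.2). If $h\in K$ and $\bar\sigma+h\ge\varepsilon$, then $h(t_0)$ and $h(t_*)$ are nonnegative. Both vanish by (5.4), and then $h'(t_0)=0$. This proves (5.1).

*Step 2: the estimates.* Let $y=\varepsilon-\sigma(t_*)$, an affine function of $z$. Substituting $\sigma(t)-\sigma(t_*)$ for $t$ in (5.2) gives

$$E=y_+^2V_*,\qquad PV_*=v_*P\nabla y+O(y),$$

with smooth $V_*$ and $v_*\ge c$.

We take $\beta=5$, $\eta_1=C_2\theta^4$ and $\eta_2=2C_0\eta_1$, where $C_2$ is chosen below. Let $z\in\mathcal R$, $h=\mu-\bar\mu$ and $k_0=d''(\bar z)(\bar\tau,\bar\tau)>0$. Expanding $d(z)=O(\theta^{5/2})$ and $d'(z)\tau=0$ at $\bar z$, and using (5.3), we find

$$h(t_0)=\tfrac12k_0\theta^2+o(\theta^2),\qquad\tau(t_0)=k_0\theta+o(\theta).$$

By (5.2), $|\int h|\le C|Q(z-\bar z)|\le C(\theta^4+y^2)$. Applying (5.4) to $h$ and to $\tau$ therefore gives

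$$y=\frac{c_0k_0}{2c_*}\theta^2+o(\theta^2),\qquad y'\tau=\frac{c_0k_0}{c_*}\theta+o(\theta).$$

It follows that $\tau\cdot G/\theta^5$ and $|PG|/\theta^4$ have positive limits as $\theta\to0$. These limits do not depend on $C_2$ or $D_\pm$, and they fix $M$ and $C_2$.

Since $d\asymp\theta^{5/2}$, $g\asymp\theta^{15/4}$ and $\ell\asymp\theta^{5/4}$, condition (H1) holds for small $\theta$.

For $\delta\in\mathcal B$ we have $|y'\delta|\le C(\theta\ell+d)\le C\theta^{9/4}$. In particular $y\asymp\theta^2$ on $z+C_0\mathcal B$, and there

$$E'\delta=2y\,(y'\delta)V_*+y^2V_*'\delta=O(\theta^{17/4})=o(\theta^4).$$

At $z$ we have $\tau\cdot V_*=O(\theta)$, so $\tau\cdot E'\delta=O(\theta^{21/4})=o(\theta^5)$. This is (H2), and Lemma 5.1 completes the proof. □

*Proof of Theorem 5.2.*

*Step 1: the solution.* Write $n=2a+5$ with an integer $a\ge2$, and put $s=t-1$ and $\psi=1-s^2$. Let $A$ be a nilpotent Jordan block, and set

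$$\bar\sigma=\varepsilon+s^2\psi^{a+1},\qquad K=\big\{\psi^a\big(\lambda_1s+\lambda_2(1-(2a+3)s^2)\big):\lambda_1,\lambda_2\in\mathbb R\big\}.$$

All elements of $K$ have integral zero, because $\int\psi^a=(2a+3)\int s^2\psi^a$. Choose $B_2,\dots,B_{n-1}$ by Lemma 2.1, and scale them so that $\bar\sigma_j>\varepsilon$. Then $K$ is the kernel of $J$, and (3.2) holds at $s=0$.

If $h\in K$ and $\bar\sigma+h\ge\varepsilon$, the behavior at $s=0$ and near $s=\pm1$ gives $\lambda_2\ge0$ and $\pm\lambda_1\ge(2a+2)\lambda_2$. Hence $h=0$, which is (5.1). We may take $\bar\tau=c_1s\psi^a$ with $c_1>0$.

*Step 2: the estimates.* Let $\beta=2a+2$, $\eta_2=\theta^{a+2}$, $z\in\mathcal R$ and $\zeta=|Q(z-\bar z)|$. Outside $\Omega$,

$$\varepsilon-\sigma\le-c\psi^{a+1}+C\theta\psi^a+C\zeta .$$

Put $\vartheta=\theta+\zeta^{1/(a+1)}$. On $I'=I_1\setminus\Omega$ it follows that $\psi\le C\vartheta$ and $\varepsilon-\sigma\le C\vartheta^{a+1}$. Thus $|E|\le C\vartheta^{a+2}$, and (5.2) gives $\zeta\le C\theta^{a+2}+C\zeta^{1+1/(a+1)}$. Since $\zeta$ is small, $\zeta\le C\theta^{a+2}$. Consequently $|I'|\le C\theta$, and on $I'$

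$$\psi\le C\theta,\qquad\varepsilon-\sigma\le C\theta^{a+1},\qquad|PY|+\|PY_z\|\le C\theta^a. \tag{5.5}$$

In particular $|PG|\le\eta_1:=C\theta^{2a+2}$.

Where $\psi\le C\theta$, (5.3) yields

$$\varepsilon-\sigma=-\psi^a(\psi+c_1\theta\operatorname{sgn}s)+o(\theta^{a+1}),\qquad\tau(t)=c_1\psi^a\operatorname{sgn}s+o(\theta^a).$$

Only the endpoint $s=-1$ contributes to leading order, and

$$\tau\cdot G=-\frac{\gamma_1}\varepsilon\int_{I'}(\varepsilon-\sigma)\,\tau\,dt=\frac{\bar\gamma_1c_1}{2\varepsilon}\int_0^{c_1\theta}\psi^{2a}(c_1\theta-\psi)\,d\psi+o(\theta^{2a+2}).$$

So $\tau\cdot G/\theta^\beta$ has a positive limit that does not depend on $D_\pm$. This fixes $M$.

Now $d\asymp\theta^{a+1}$, $g\asymp\theta^{3(a+1)/2}$ and $\ell\asymp\theta^{(a+1)/2}=o(\theta)$. Hence (H1) holds.

The points of $z+C_0\mathcal B$ are within $C\theta$ of $\bar z$ and have $\zeta\le C\theta^{a+2}$. So (5.5) holds for them as well. For $\delta\in\mathcal B$ we have $|\delta(t)|\le C(\theta^a\ell+\theta^{a+2})=o(\theta^{a+1})$ on $I'$. From

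$$E'\delta=\frac1\varepsilon\int_{I'}\big(-\delta(t)Y+(\varepsilon-\sigma)Y_z\delta\big)\,dt$$

we obtain $|E'\delta|=o(\theta^{a+2})$ and $|PE'\delta|=o(\theta^{2a+2})$. This is (H2).

Lemma 5.1 applies with $\beta-4=n-7$. The remaining bounds follow from $|F_1|\ge cg-\eta_1$, from $|u_1-\bar u_1|_{L^\infty}\ge d/\varepsilon$, and from (5.3). □

## 6 Examples

We now verify (A1)–(A3) in three situations. The first is the spacecraft with one rigid and one flexible mode from [BCB] and [IK, Section 6]:

$$\ddot y_0=g_0\gamma u,\qquad\ddot y_1+\omega^2y_1=g_1\gamma u,\qquad g_0g_1\ne0.$$

Its state is $(y_0,\dot y_0,y_1,\dot y_1)$. In a rest-to-rest maneuver only the first component of $x_0$ is nonzero.

**Corollary 6.1.** *If $\omega T$ is a positive integer multiple of $4\pi$, then the conclusions of Theorem 4.1 hold with $a=1$ for every rest-to-rest maneuver. Thus halving the error can take $c\,\varepsilon^{-3/4}$ steps under (S1) or (S2), and $c\,\varepsilon^{-3/5}$ steps under (S3).*

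For the value $\omega=3.0904$ used in [IK], the first such horizon is $T\approx4.07$. It lies between the horizons $3$ and $10$ tested there.

*Proof.* With $s=\omega(t-T/2)$, the switching functions are spanned by $1$, $s$, $\cos s$ and $\sin s$. Take

$$\bar\sigma=s+\sin s-\tfrac\pi2(1-\cos s),\qquad\frac{d\bar\sigma}{ds}=\cos\tfrac s2\,\big(2\cos\tfrac s2-\pi\sin\tfrac s2\big).$$

This function is negative for $s<0$ and has a simple zero at $s=0$. On $(0,2\pi)$ it first increases, then decreases to a double zero at $s=\pi$, and then increases again. For $s\ge2\pi$ it is at least $s-1-\pi>0$. Hence (A1) holds.

The functions $1$, $\cos s$ and $\sin s$ are orthogonal to $\operatorname{sgn}s$ on the time interval. Therefore $K=\operatorname{span}(\sin s,\,1-\cos s)$. This space satisfies (3.2) at $s=\pi$. The vector $\bar\tau$ is a multiple of $\sin s$, whose derivative at $0$ is nonzero. So (A2) and (A3) hold with $a=1$.

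The same orthogonality shows that $b_1$, and hence $x_0$, is a nonzero multiple of the first unit vector. Positive multiples of $\bar\mu$ and the symmetry $(x_0,\mu)\mapsto(-x_0,-\mu)$ give all rest-to-rest maneuvers. □

**Corollary 6.2.** *Let $m=1$, $n\ge4$ and $T>0$. If $(A,B_1)$ is controllable and $A$ has real spectrum, then the conclusions of Theorem 4.1 hold with $a=1$ for some $x_0$.*

*Proof.* Fix $0<t_1<\dots<t_{n-3}<T$. By (Z), for each $t_0\in(0,t_1)$ there is a unique $\bar\sigma$ with zeros at these points, a double zero at $t_0$, $\bar\sigma(0)>0$ and $\int|\bar\sigma|=1$. It satisfies (A1). The vector $b_1$ does not depend on $t_0$, and $\bar\sigma$ depends smoothly on $t_0$.

We have $\dim K\ge2$. An element of $K$ with a double zero at $t_0$ is a multiple of $\bar\sigma$, and it vanishes because $b_1\cdot\bar\mu=1$. This proves (A2).

The function $h=\partial\bar\sigma/\partial t_0$ lies in $K$, and $h(t_0)=0$, $h'(t_0)=-\bar\sigma''(t_0)$. So it is a nonzero multiple of $\bar\tau$. Moreover,

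$$\frac{\partial}{\partial t_0}\sum_{i\ge1}\frac1{|\bar\sigma'(t_i)|}=-\sum_{i\ge1}\frac{h'(t_i)}{\bar\sigma'(t_i)|\bar\sigma'(t_i)|}.$$

Since $|\bar\sigma'(t_1)|\le C(t_1-t_0)$, the sum on the left is unbounded as $t_0\to t_1$. Its derivative is therefore nonzero for some $t_0$, which is (A3). □

**Corollary 6.3.** *For every odd $n\ge5$ there is a problem of order $n$ with $n-1$ inputs for which the conclusions of Theorem 4.1 hold with $a=n-4$. Thus halving the error can take $c\,\varepsilon^{-(n-2)/4}$ steps under (S1) or (S2), and $c\,\varepsilon^{-(n-2)/5}$ steps under (S3).*

*Proof.* Let $A$ be a nilpotent Jordan block, $T=2$ and $s=t-1$. Set

$$\bar\sigma=s(s-\tfrac12)^2(2+s)^a,\qquad K=\Big\{s^af(s):\ \deg f\le2,\ \int_{-1}^1|s|^af\,ds=0\Big\}.$$

Choose $B_2,\dots,B_{n-1}$ by Lemma 2.1, and scale them so that all $\bar\gamma_j$ agree. Then (A1) holds. Since $a$ is odd, $K$ is orthogonal to $b_1$, and so it is the kernel of $J$.

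The integral $\int_{-1}^1|s|^af\,ds$ is positive for $f=(s-\frac12)^2$, which gives (A2). It is also positive for $f=s(s-\frac12)$. Hence the zero of $\bar\tau$ at $s=0$ has multiplicity exactly $a$, which gives (A3). □

In particular, for these step size rules the number of steps admits no bound $C\varepsilon^{-N}$ with $N$ independent of the dimensions. This remains so if $C$ may depend on all problem data and the starting points are bounded.

## 7 Appendix

*Proof of Lemma 3.1.* We derive an a priori estimate that gives both invertibility and the size of the step. Its constants do not depend on $\rho\le1$ or $C_0\geq1$. By (H1),

$$0<\eta\le\eta_1\le\eta_2,\qquad\ell\le\rho,\qquad d\,\eta_1\le\rho^2\eta .$$

Let $\iota\in\{0,1\}$, and let $\delta=s\tau+s'\nu+q$, with $q\in K^\perp$, solve $F'(z)\delta=-\iota F(z)$. Put

$$X=\max\big(|s|/\ell,\ |s'|/d,\ |q|/\eta_2\big),\qquad\tilde g=g\Big(\iota+\frac{3}{2d}\,d'\delta\Big).$$

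Since $F=G+gV$, the equation reads

$$\iota G+G'\delta+\tilde gV+gV'\delta=0. \tag{7.1}$$

By (H1),

$$|\delta-s\tau|\le2dX\le2\rho\ell X,\qquad g|V'\delta|\le Cg|s|+C\rho\eta X\le C\eta X. \tag{7.2}$$

The $\nu$-component of (7.1), with (3.5) and (H2), gives

$$c|\tilde g|\le\eta_1(\iota+\rho X)+g|V'\delta|. \tag{7.3}$$

In particular $|\tilde g|\le C\eta_1(\iota+X)$. The $\tau$-component now gives

$$|\iota\,\tau\cdot G+gs\,\tau\cdot V'\tau|\le C\rho\eta X+Cd|\tilde g|\le C\rho\eta(\iota+X). \tag{7.4}$$

By (3.5) it follows that $|s|\le C\ell(\iota+\rho X)$. Inserting this into (7.2) and (7.3), and using (7.1), we obtain

$$|\tilde g|+g|V'\delta|+|\iota G+G'\delta|\le C\eta_1(\iota+\rho X). \tag{7.5}$$

The last inequality in (H2), together with $|G|\le\eta_2$ and (7.5), yields $|Jq|\le C\eta_2(\iota+\rho X)$. The same bound then holds for $|q|$. Finally,

$$s'|P\nabla d|+d'q=d'\delta=\tfrac23d\,(\tilde g/g-\iota). \tag{7.6}$$

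Since $\eta_1\le\rho g$ and $\eta_2\le d$, this gives $|s'|\le Cd(\iota+\rho X)$.

Altogether $X\le C(\iota+\rho X)$, and so $X\le2C\iota$ for small $\rho$. The case $\iota=0$ shows that $F'(z)$ is invertible. The case $\iota=1$ provides a constant $C_0$ with

$$\delta\in C_0\mathcal B,\qquad|G+G'\delta|\le C_0\eta_1.$$

We fix this $C_0$ and decrease $\rho$ further. Then (3.6) follows from (7.2) and (7.4).

By (H2), $|(G'(z')-G'(z))\delta|\le2C_0\rho\eta_2$ for $z'$ on the segment from $z$ to $z+\delta$. If $\rho\le1/(8C_0)$, then

$$|G(z+\alpha\delta)|\le(1-\alpha)\eta_2+\alpha C_0\eta_1+2\alpha C_0\rho\eta_2\le(1-\tfrac\alpha4)\eta_2,$$

which is (3.7).

By (7.5) and (7.6), $d'\delta=-(\frac23+O(\rho))d$. Since $\delta=s(\tau+O(\rho))$ and $|\delta|\le C\rho$, we have $d''(z')(\delta,\delta)\asymp\ell^2$ on the same segment. Taylor's formula gives (3.8). □
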